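# Simplifying and Sharpening the Robustness Comparison for Neural Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Probabilistic Circuits (NPCs) classify an input by predicting its attributes and passing them to a probabilistic circuit. Chen and Zhao introduced a robust variant, RNPC, and their main theorem compares adversarial perturbation bounds for the two models under $\epsilon$-differential privacy. In this paper, we prove that theorem by summing one pointwise inequality over two sets. The proof takes a few lines, uses no auxiliary result, and removes an exponential factor from the NPC bound. It also settles the theorem's assertion that both bounds can be attained at once: this is true for $\epsilon=0$ and false for every $\epsilon>0$. For positive $\epsilon$, we determine the optimal constants and attain both in one instance. Finally, we give short proofs of the accompanying bounds on prediction perturbation and benign error.

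## 1 Introduction

Concept bottleneck models [1] route their predictions through features that a person can inspect. Neural Probabilistic Circuits (NPCs) [2] do so with a neural network that recognizes attributes and a probabilistic circuit that relates attributes to classes. An attacker who misleads the network can therefore change the predicted class.

To address this threat, Chen and Zhao [3] proposed the Robust Neural Probabilistic Circuit (RNPC), which pools probability over a Hamming neighborhood of each class. They bound the effect of an attack on the two models by quantities $\Lambda_{\mathrm{NPC}}$ and $\Lambda_{\mathrm{RNPC}}$. Their claim of provably improved robustness rests on a comparison of these quantities [3, Theorem 4.7], which we take as their main theorem. For a recognizer with $\epsilon$-Differential Privacy (DP) [4] and attribute ranges $\mathcal A_1,\dots,\mathcal A_K$, it states that

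$$
\Lambda_{\mathrm{NPC}}\le \frac{|\mathcal A_1|\cdots|\mathcal A_K|}{2}\,\alpha_\epsilon,
\qquad
\Lambda_{\mathrm{RNPC}}\le\alpha_\epsilon,
\tag{1}
$$

where $\alpha_\epsilon:=\max\{1-e^{-K\epsilon},e^{K\epsilon}-1\}=e^{K\epsilon}-1$. It also states that some instances attain both bounds.

The original proof develops separate chains of ratio estimates for attribute assignments and for neighborhoods. It then counts assignments and gives a parity construction for equality. In this paper, we replace these steps by one observation: *an attack changes the probability of each assignment by at most $\alpha_\epsilon$ times that probability.*

We make three contributions. **1)** We give a short, self-contained proof of a stronger form of the main theorem (Theorem 3.1, proved in Appendix A.1). It shows that the equality assertion holds only in the degenerate case $\epsilon=0$. **2)** We supply a valid tightness statement for every $\epsilon>0$ (Theorem 4.2). **3)** We derive the other bounds in the main text of [3] from one elementary lemma (Theorems 4.3 and 4.4). The first contribution is independent of the other two.

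## 2 Preliminaries

### 2.1 Neural probabilistic circuits

**Notation.** Let $X\in\mathcal X$ be the input and $Y$ the class, which has finitely many values. The attribute space $\Omega=\mathcal A_1\times\cdots\times\mathcal A_K$ is finite, and its elements are called *nodes*. On input $x$, the recognizer gives a distribution $P_{x,k}$ on each $\mathcal A_k$ and a joint distribution $P_x$ on $\Omega$. The circuit gives class distributions $\mathbb P_w(Y\mid a)$. The total variation distance is

$$
d_{\mathrm{TV}}(\mu,\nu)=\tfrac12\|\mu-\nu\|_1=\max_S\big(\mu(S)-\nu(S)\big).
$$

**Assumption 2.1 (Complete information, as used in [3]).** For all $x$ and $a$, we have $P_x(a)=\prod_{k=1}^K P_{x,k}(a_k)$.

**Node-wise integration.** NPC predicts the mixture $\sum_{a}P_x(a)\,\mathbb P_w(Y\mid a)$.

**Class-wise integration.** Let $V$ consist of the nodes with frequency at least $\gamma$ in a dataset, and let $V_y\subseteq V$ contain those whose most likely class is $y$. There are at least two classes, and the sets $V_y$ are nonempty and disjoint. Let $d_{\min}$ be the least Hamming distance between two of these sets, and put $r=\lfloor(d_{\min}-1)/2\rfloor$. Thus $2r+1\le K$.

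The neighborhood $\mathcal N_y$ consists of all nodes within distance $r$ of $V_y$. Since $r<d_{\min}$, it meets no other $V_{y'}$, so it is the set $\mathcal N(y,r)$ of [3]. For a distribution $P$ on $\Omega$, put

$$
u_P(y)=|V_y|\,P(\mathcal N_y),\qquad
T_y=\frac1{|V_y|}\sum_{a\in V_y}\mathbb P_w(Y\mid a).
$$

RNPC predicts the mixture $\sum_y\hat u_{P_x}(y)\,T_y$, where a hat denotes normalization to total mass one. This is Equation (2) of [3] divided by its partition function. Whenever we discuss a prediction, we assume that it is defined.

### 2.2 Threat model

The attacker may replace $x$ by any $\tilde x\in\mathcal X$ with $\|\tilde x-x\|_p\le\ell$. For a function $g$ of two inputs, write

$$
\mathsf W[g]:=\mathbb E_X\Big[\sup_{\|\tilde X-X\|_p\le\ell}g(X,\tilde X)\Big].
$$

**Definition 2.2.** For distributions $P,Q$ on $\Omega$, let

$$
\rho(P,Q):=\max_y\left|1-\frac{Q(\mathcal N_y)}{P(\mathcal N_y)}\right|,
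$$

with $0/0=1$ and $c/0=\infty$ for $c>0$. The *perturbation bounds* are

$$
\Lambda_{\mathrm{NPC}}:=\mathsf W\big[d_{\mathrm{TV}}(P_X,P_{\tilde X})\big],\qquad
\Lambda_{\mathrm{RNPC}}:=\mathsf W\big[\rho(P_X,P_{\tilde X})\big].
$$

As in the proof in [3], privacy is calibrated to the attack budget.

**Assumption 2.3 (Differential privacy).** The recognizer $f=(f_1,\dots,f_K)$ is randomized, each $f_k(x)$ is a probability vector, and $P_{x,k}=\mathbb E[f_k(x)]$. For a given $\epsilon\ge0$, every measurable $E$, and all inputs with $\|x-x'\|_p\le\ell$,

$$
\Pr[f(x')\in E]\le e^\epsilon\Pr[f(x)\in E].
$$

## 3 Simplifying the robustness comparison of neural probabilistic circuits

In this section, we state the main theorem in the stronger form that our proof yields.

**Theorem 3.1 (Comparison in adversarial robustness).** *Under Assumptions 2.1 and 2.3,*

$$
\Lambda_{\mathrm{NPC}}\le\frac{\alpha_\epsilon}{2},\qquad \Lambda_{\mathrm{RNPC}}\le\alpha_\epsilon .
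$$

*In particular, (1) holds. Instances with equality in both parts of (1) exist if and only if $\epsilon=0$.*

**Intuition.** Privacy gives, at every node,

$$
|P_{\tilde x}(a)-P_x(a)|\le\alpha_\epsilon P_x(a).
\tag{2}
$$

Summing over the whole space gives the NPC bound, and summing over a neighborhood gives the RNPC bound. The proof in [3] bounds $P_x(a)$ by $1$ before summing over nodes, which is the sole origin of the factor $|\Omega|=\prod_k|\mathcal A_k|$. Keeping this weight lets one estimate serve both models and decides the equality question as well.

**The equality assertion.** Theorem 3.1 proves the existence statement of [3] when $\epsilon=0$ is allowed. If that statement is meant for positive $\epsilon$, it is false. The construction in [3, Appendix H.3] gives the complement of a neighborhood probability $0$ before the attack and $\alpha_\epsilon$ after it. For $\epsilon>0$ this contradicts (2), so the construction does not satisfy the hypotheses.

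## 4 Sharpening the analysis of neural probabilistic circuits

In this section, we find the attainable constants and revisit the remaining bounds of [3]. We use two standard facts, both proved in the appendix. For a vector $u$, write $u(S)=\sum_{i\in S}u(i)$.

**Lemma 4.1 (Normalizing and mixing).** *Let $I$ be a finite set.*

*(a) For nonzero, nonnegative vectors $u,v$ on $I$,*

$$
d_{\mathrm{TV}}(\hat u,\hat v)\le\frac{\max_{S\subseteq I}|u(S)-v(S)|}{\max\{u(I),v(I)\}}.
$$

*(b) For distributions $\mu,\nu$ on $I$ and distributions $R_i,R_i'$ on a common finite set,*

$$
d_{\mathrm{TV}}\Big(\sum_i\mu(i)R_i,\ \sum_i\nu(i)R_i'\Big)\le d_{\mathrm{TV}}(\mu,\nu)+\max_i d_{\mathrm{TV}}(R_i,R_i').
$$

### 4.1 Optimal constants

Let $\beta_s$ be the law of $K$ independent bits, each equal to $1$ with probability $s$. Put

$$
t:=\frac{e^\epsilon}{1+e^\epsilon},\qquad \tau_{K,\epsilon}:=d_{\mathrm{TV}}(\beta_{1-t},\beta_t).
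$$

**Theorem 4.2 (Sharp comparison).** *Under Assumptions 2.1 and 2.3 with $\epsilon>0$,*

$$
\Lambda_{\mathrm{NPC}}\le\tau_{K,\epsilon},\qquad
\Lambda_{\mathrm{RNPC}}\le e^{(K-r)\epsilon}-1 .
$$

*For all $\epsilon,\ell>0$ and all integers $r\ge0$ and $K\ge2r+1$, a single instance attains both bounds.*

Theorem 4.2 quantifies the benefit of the neighborhoods: each unit of radius removes one attribute from the exponent.

### 4.2 Adversarial robustness of the predictions

The *prediction perturbation* $\Delta$ of a model is $\mathsf W$ applied to the total variation distance between its predictions at $X$ and $\tilde X$.

**Theorem 4.3 (Adversarial robustness [3, Theorem 3.4 and Lemma 4.6]).** *Under Assumption 2.1,*

$$
\Delta^{\mathrm{NPC}}\le\Lambda_{\mathrm{NPC}}\le\sum_{k=1}^K\mathsf W\big[d_{\mathrm{TV}}(P_{X,k},P_{\tilde X,k})\big],
\qquad
\Delta^{\mathrm{RNPC}}\le\Lambda_{\mathrm{RNPC}}.
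$$

Theorem 4.3 transfers the preceding estimates to the class predictions, whichever circuit is used.

### 4.3 Benign task performance

Let $\mathbb P^*$ be the ground-truth distribution. Put $P_x^*=\mathbb P^*(A_{1:K}\mid X=x)$, and define $T_y^*$ like $T_y$ with $\mathbb P^*$ in place of $\mathbb P_w$. Write $\hat\Phi_x$ for the RNPC prediction and $\hat\Phi_x^*=\sum_y\hat u_{P_x^*}(y)T_y^*$ for its ground-truth counterpart.

**Theorem 4.4 (Estimation error and trade-off).** *Suppose, as in the proof in [3], that $\mathbb P^*(a)\ge\gamma>0$ for all $a\in V$. Let $\delta=d_{\mathrm{TV}}\big(\mathbb P_w(Y,A_{1:K}),\mathbb P^*(Y,A_{1:K})\big)$. Then, for every $x$,*

$$
d_{\mathrm{TV}}(\hat\Phi_x,\hat\Phi_x^*)\le\min\{\rho(P_x^*,P_x),\rho(P_x,P_x^*)\}+\frac{\delta}{\gamma}.
\tag{3}
$$

*With no condition on $\gamma$,*

$$
d_{\mathrm{TV}}\big(\hat\Phi_x^*,\mathbb P^*(Y\mid x)\big)\le\max_y d_{\mathrm{TV}}\big(T_y^*,\mathbb P^*(Y\mid x)\big).
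\tag{4}
$$

Averaging over $X$ recovers Theorems 4.10 and 4.11 of [3], with the coefficient $2/\gamma$ improved to $1/\gamma$.

## 5 Related work

**Differential privacy and robustness.** Lécuyer et al. [5, Lemma 1] show that expected outputs are stable under DP by integrating tail probabilities. Chen and Zhao [3] multiply this estimate over the attributes, as in basic composition. The first line of our proof writes out these two steps, and our simplification concerns the remainder.

Dimension-free total variation bounds under DP are well known. In particular, the constant $\tau_{K,\epsilon}$ comes from the optimal composition theorem of Kairouz, Oh, and Viswanath [6]. We derive it using the pure-DP case of the explicit decomposition of Murtagh and Vadhan [7]. Our extremal instance is built on Warner's randomized response [8], and the exponent $K-r$ comes from the thinning coupling familiar in percolation theory.

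**Analysis of neural probabilistic circuits.** Compositional error bounds appear in [2, 3] and in later work on causal [9] and generative [10] NPCs. The splitting in Lemma 4.1(b) is also the one used by Sharma et al. [10, Theorem 2]. The bounds in [9, 10] concern prediction error, whereas our focus is the comparison under DP. We know of no proof of that comparison other than the one in [3], and of no earlier correction to its equality assertion.

## 6 Discussion

**Ordering of the two bounds.** The optimal constants are ordered oppositely to what (1) suggests. Inequality (6) in the appendix and $r<K/2$ give, for $\epsilon>0$,

$$
\tau_{K,\epsilon}\le K(2t-1)=K\tanh(\epsilon/2)\le K\epsilon/2<e^{(K-r)\epsilon}-1 .
$$

Since $\Lambda_{\mathrm{NPC}}$ measures absolute change and $\Lambda_{\mathrm{RNPC}}$ measures relative change, neither ordering by itself ranks the two classifiers.

**Scope.** Our results are worst-case bounds. They do not contradict the gains in adversarial accuracy that [3] reports on particular datasets.

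## 7 Conclusions

Both bounds in the comparison theorem follow by summing inequality (2). This gives a shorter proof, removes the dependence on the size of the attribute space, and shows that the original bounds are attained together only at $\epsilon=0$. For positive $\epsilon$, the attainable pair is $\tau_{K,\epsilon}$ and $e^{(K-r)\epsilon}-1$.

## A Theoretical results with proofs

For the robustness bounds, we fix $x,\tilde x$ with $\|\tilde x-x\|_p\le\ell$ and write $P=P_x$ and $Q=P_{\tilde x}$, with marginals $P_k$ and $Q_k$. Each bound is proved for this pair, and applying $\mathsf W$ gives the stated result.

### A.1 Comparison in adversarial robustness

**Theorem (Restatement of Theorem 3.1).** *Under Assumptions 2.1 and 2.3, $\Lambda_{\mathrm{NPC}}\le\alpha_\epsilon/2$ and $\Lambda_{\mathrm{RNPC}}\le\alpha_\epsilon$. Both parts of (1) can be equalities together if and only if $\epsilon=0$.*

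*Proof.* Write each expectation as a tail integral and apply DP to the integrand:

$$
Q(a)=\prod_{k=1}^K\int_0^1\Pr[f_k(\tilde x)_{a_k}>s]\,ds\le e^{K\epsilon}P(a).
$$

The same holds with $P$ and $Q$ exchanged, so

$$
|Q(a)-P(a)|\le(e^{K\epsilon}-1)\min\{P(a),Q(a)\}\le\alpha_\epsilon P(a).
$$

Summing over $\Omega$ gives $2\,d_{\mathrm{TV}}(P,Q)\le\alpha_\epsilon$. Summing over $\mathcal N_y$ gives $|Q(\mathcal N_y)-P(\mathcal N_y)|\le\alpha_\epsilon P(\mathcal N_y)$ for every $y$, that is, $\rho(P,Q)\le\alpha_\epsilon$.

If $\epsilon=0$, a constant recognizer makes both parts of (1) read $0=0$. If $\epsilon>0$, then $\Lambda_{\mathrm{NPC}}\le\alpha_\epsilon/2<|\Omega|\alpha_\epsilon/2$, because $|\Omega|\ge2$. ∎

The proof uses no property of the sets $\mathcal N_y$, so it also applies when the radius is a free hyperparameter.

### A.2 Normalizing and mixing

*Proof of Lemma 4.1.* For (a), assume by symmetry that $u(I)\ge v(I)$. Then $\hat u(S)-\hat v(S)\le(u(S)-v(S))/u(I)$ for every $S$, and we maximize over $S$.

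For (b), the difference of the two mixtures is

$$
\sum_i(\mu(i)-\nu(i))R_i+\sum_i\nu(i)(R_i-R_i').
$$

Apply the triangle inequality for $\frac12\|\cdot\|_1$, using $\|R_i\|_1=1$. ∎

### A.3 Optimal constants

**Theorem (Restatement of Theorem 4.2).** *Under Assumptions 2.1 and 2.3 with $\epsilon>0$, we have $\Lambda_{\mathrm{NPC}}\le\tau_{K,\epsilon}$ and $\Lambda_{\mathrm{RNPC}}\le e^{(K-r)\epsilon}-1$. For all $\ell>0$, $r\ge0$ and $K\ge2r+1$, one instance attains both.*

*Proof.* The tail integral in Appendix A.1 gives $Q_k\le e^\epsilon P_k$ and $P_k\le e^\epsilon Q_k$. Hence

$$
U_k^0:=\frac{e^\epsilon P_k-Q_k}{e^\epsilon-1},\qquad
U_k^1:=\frac{e^\epsilon Q_k-P_k}{e^\epsilon-1}
$$

are probability distributions.

**The NPC bound.** We have $P_k=tU_k^0+(1-t)U_k^1$ and $Q_k=(1-t)U_k^0+tU_k^1$. Thus $P$ and $Q$ are mixtures of the same distributions $\bigotimes_kU_k^{b_k}$, indexed by $b\in\{0,1\}^K$, with weights $\beta_{1-t}$ and $\beta_t$ respectively. Lemma 4.1(b) gives $d_{\mathrm{TV}}(P,Q)\le\tau_{K,\epsilon}$.

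**The RNPC bound.** We also have $P_k=e^{-\epsilon}Q_k+(1-e^{-\epsilon})U_k^0$. Draw a node $A\sim Q$. Independently for each $k$, keep its $k$-th coordinate with probability $e^{-\epsilon}$, and otherwise redraw that coordinate from $U_k^0$. The resulting node $A'$ has law $P$.

Condition on $A=a\in\mathcal N_y$, and choose $K-r$ coordinates on which $a$ agrees with a single node of $V_y$. All of them are kept with probability $e^{-(K-r)\epsilon}$, and in that case $A'\in\mathcal N_y$. Therefore

$$
Q(\mathcal N_y)\le e^{(K-r)\epsilon}P(\mathcal N_y).
\tag{5}
$$

Inequality (5) also holds with $P$ and $Q$ exchanged, so $\rho(P,Q)\le e^{(K-r)\epsilon}-1$.

**Attainment.** Take $\mathcal X=\{-\ell,0,\ell\}\subset\mathbb R$ and $\mathcal A_k=\{0,1,2\}$, and put

$$
v_1=(\underbrace{2,\dots,2}_{r},\underbrace{1,\dots,1}_{K-r}),\qquad
v_2=(\underbrace{0,\dots,0}_{2r+1},\underbrace{1,\dots,1}_{K-2r-1}).
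$$

Let the dataset and the data distribution be uniform on the two examples $(-\ell,v_1,1)$ and $(\ell,v_2,2)$, and let $\gamma=1/2$. Then $V_y=\{v_y\}$ and $d_{\min}=2r+1$, so the radius is $r$.

The recognizer draws one bit $B$, which equals $1$ with probability $t$ at input $0$ and with probability $1-t$ at inputs $\pm\ell$. Every $f_k$ outputs the point mass at $B$. Since $t/(1-t)=e^\epsilon$, the whole recognizer is $\epsilon$-DP.

For $x=\pm\ell$ and $\tilde x=0$, the products of the expected outputs are $P=\beta_{1-t}$ and $Q=\beta_t$. Hence $d_{\mathrm{TV}}(P,Q)=\tau_{K,\epsilon}$. A binary node differs from $v_1$ in each of the first $r$ coordinates, so it lies in $\mathcal N_1$ exactly when its last $K-r$ coordinates all equal $1$. Consequently,

$$
\frac{Q(\mathcal N_1)}{P(\mathcal N_1)}=\Big(\frac{t}{1-t}\Big)^{K-r}=e^{(K-r)\epsilon}.
$$

Both bounds are thus attained at each value of $X$. ∎

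### A.4 Adversarial robustness of the predictions

**Theorem (Restatement of Theorem 4.3).** *Under Assumption 2.1, $\Delta^{\mathrm{NPC}}\le\Lambda_{\mathrm{NPC}}\le\sum_k\mathsf W[d_{\mathrm{TV}}(P_{X,k},P_{\tilde X,k})]$ and $\Delta^{\mathrm{RNPC}}\le\Lambda_{\mathrm{RNPC}}$.*

*Proof.* The two NPC predictions mix the same distributions with weights $P$ and $Q$, so Lemma 4.1(b) bounds their distance by $d_{\mathrm{TV}}(P,Q)$. Now turn $P$ into $Q$ by replacing one factor at a time. The $k$-th replacement moves the product by exactly $d_{\mathrm{TV}}(P_k,Q_k)$, so

$$
d_{\mathrm{TV}}(P,Q)\le\sum_k d_{\mathrm{TV}}(P_k,Q_k).
\tag{6}
$$

The NPC claims follow because $\mathsf W$ is monotone and subadditive.

For RNPC, if $\rho(P,Q)$ is finite, then $|u_P(S)-u_Q(S)|\le\rho(P,Q)\,u_P(S)$ for every set $S$ of classes. Lemma 4.1(a) gives

$$
d_{\mathrm{TV}}(\hat u_P,\hat u_Q)\le\rho(P,Q),
\tag{7}
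$$

which is trivial when $\rho(P,Q)=\infty$. Lemma 4.1(b) transfers this bound to the mixtures of the $T_y$. ∎

### A.5 Benign task performance

**Theorem (Restatement of Theorem 4.4).** *Inequality (3) holds if $\mathbb P^*(a)\ge\gamma>0$ on $V$, and inequality (4) holds without this condition.*

*Proof.* For $a\in V$, apply Lemma 4.1(a) to the vectors $\mathbb P_w(\cdot,a)$ and $\mathbb P^*(\cdot,a)$, indexed by classes. Their masses on any set differ by at most $\delta$, and the second has total mass at least $\gamma$. Hence

$$
d_{\mathrm{TV}}\big(\mathbb P_w(Y\mid a),\mathbb P^*(Y\mid a)\big)\le\delta/\gamma .
$$

Averaging over $V_y$ gives $d_{\mathrm{TV}}(T_y,T_y^*)\le\delta/\gamma$. By Lemma 4.1(b),

$$
d_{\mathrm{TV}}(\hat\Phi_x,\hat\Phi_x^*)\le d_{\mathrm{TV}}(\hat u_{P_x},\hat u_{P_x^*})+\delta/\gamma .
$$

The derivation of (7) did not use product structure, so it applies to $P_x$ and $P_x^*$ in either order. This proves (3).

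Inequality (4) is Lemma 4.1(b) with $\mu=\nu=\hat u_{P_x^*}$, $R_y=T_y^*$, and $R_y'=\mathbb P^*(Y\mid x)$. ∎
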